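# The Power of Changing the Space of Hypotheses and the Limitations of Fixed Priors in Computable Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Foreword

Dynamic identification by enumeration lets a learner replace its space of hypotheses while data come in. This report asks whether the replacements can be avoided by adopting, in advance, one sufficiently rich preference among hypotheses or one sufficiently rich prior. Predictions must be computable, and observations may arrive in any order.

The answer depends on the set $V$ of possible function values. If $V$ is finite with at least two elements, then $k+1$ changes of the space of hypotheses achieve something that $k$ changes of a prior on $V$-valued functions cannot. This holds even for noncomputable priors with infinitesimal probabilities, provided the prior must eventually favor the true next value by a fixed margin. If $V=\mathbb N$, one fixed well-order of type $\omega^2$ replaces any finite number of changes, and in general no smaller ordinal does.

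## 1 Introduction

Identification by enumeration [Gol 1967] returns the first hypothesis in an effective list that fits the data. Arnold, Drefahl, Fujima, Jantke and Vogler [ADF⁺ 2017] allow the list to be replaced finitely often. They show that this yields exactly *TOTAL*, the family of classes learnable with total hypotheses. Jantke, Drefahl and Arnold [JDA 2018] study the hierarchy $NUM^0\subset NUM^1\subset\cdots$ obtained by counting replacements.

Their benchmark for the first step of this hierarchy is a class that fits into no effective list of total functions. Such a benchmark leaves open what the dynamics itself contributes, because a fixed preference need not be implemented by running through a list. It may have infinitely many levels, or fail to be well-founded. It may be expressed by probabilities, some infinitely smaller than others. It need not even be computable, as long as the resulting choices can be computed on the data that really occur.

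So does a dynamic learner have to change its preferences, or does it merely unfold one fixed preference on demand?

## 2 Characteristics of the Contribution

A *preference order* is an arbitrary linear order on hypotheses. It learns a class if the most preferred consistent hypothesis can be computed from every finite sample of every target, and is correct on sufficiently large samples. The family $PRIOR^k$ is more liberal. It admits priors with values in any ordered field, and $k$ changes of prior per learning process. The true next value must eventually be probable, and some algorithm must always name a value that is not too improbable. Section 5 gives the precise definitions.

**Theorem 1.** *Let $V$ be finite with at least two elements. For every $k\in\mathbb N$, there is a class of $V$-valued recursive functions*
$$C_k\in NUM^{k+1}\setminus PRIOR^k .$$
*Consequently, $PRIOR^0\subset PRIOR^1\subset\cdots$, and the union of this chain is a proper part of TOTAL. In particular, $C_0$ needs only one change of the space of hypotheses, but no preference order of total $V$-valued hypotheses learns it.*

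**Theorem 2.** *Let $V=\mathbb N$.*

*(a) A class is in TOTAL if and only if it is learned by a well-ordered preference of total hypotheses of type at most $\omega^2$. Hence $PRIOR^0=TOTAL$.*

*(b) A class is in $CONS^{arb}$ if and only if it is learned by a well-ordered preference of possibly partial hypotheses of type at most $\omega^2$.*

*(c) In neither statement can $\omega^2$ be replaced by a smaller ordinal.*

Theorem 1 is the main result. Theorem 2 shows that it cannot be obtained in the $\mathbb N$-valued setting of [JDA 2018], where every class in the hierarchy is learned by a fixed preference.

## 3 Motivation

First, dynamic enumeration is meant to move the work of learning into the choice of hypotheses. One should know whether that choice can be made once and for all.

Second, choosing the simplest consistent hypothesis, conditioning a probability, and conditioning a plausibility order all rely on a standard fixed before any observation. Theorem 1 gives a limitation common to these methods.

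Third, the applications in [JDA 2018] concern logical theories. There, an observation is naturally a truth value, so finite sets of values deserve particular attention.

## 4 Fixed Preferences in Earlier Studies

Without computability requirements, fixed preferences are very powerful. Every countable class is learned by enumerating it. Baltag, Gierasimczuk and Smets [BGS 2019] prove that conditioning is a universal learning method when non-well-founded plausibility orders are admitted. Lu [Lu 2026] characterizes prediction with finitely many errors by one linear order, placed on finite samples rather than on hypotheses.

That computability can make Bayesian learning restrictive goes back to Putnam [Put 1963] and to Osherson, Stob and Weinstein [OSW 1988]. The closest work is Belot's [Bel 2024], on binary streams revealed in their natural order. He shows that computable learning by enumeration is restrictive, and that Bayesians who imitate powerful computable extrapolators cannot in general become highly confident. The obstacle in Theorem 1 is different: its classes do have confident Bayesian learners in the natural order (section 8.1).

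Wiehagen's thesis [Wie 1991] and Kötzing's solution [Köt 2014] admit enumerative strategies with other tests for abandoning a hypothesis. They do not require the most preferred consistent hypothesis to be chosen.

Several tools below are classical. Locking sequences are due to Blum and Blum [BB 1975]. Orders of magnitude of probabilities serve as ranks in the spirit of Spohn [Spo 1988]. For the relation between infinitesimal, lexicographic and conditional probabilities, see [Hal 2010]. Reserving the prefix $0^e1$ for a diagonalization against the $e$-th learner is a standard device, used recently in [KS 2025].

## 5 Concepts of Inductive Inference

### 5.1 Notions and Notations

Throughout, $V$ is $\mathbb N$ or $\{0,\dots,q-1\}$ with $q\ge2$. The class of total recursive functions into $V$ is $\mathcal R_V$, and $\varphi$ is a Gödel numbering. A function has *finite support* if almost all its values are $0$.

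Functions are identified with infinite words. We write $f[m,n)$ for the word $f(m)\dots f(n-1)$, and $f[n]$ for $f[0,n)$. A *sample* is a finite partial function from $\mathbb N$ to $V$; words are special samples. A *history* is a finite sequence of observations $(x,v)$ that form a sample, and the same letter denotes that sample. A sample or history is *admissible* for $C\subseteq\mathcal R_V$ if it is contained in some member of $C$.

An *arrangement* $X=x_0,x_1,\dots$ lists every natural number at least once. The history of the first $n$ observations of $f$ along $X$ is $f_X[n]$.

### 5.2 Conventional Concepts

A partial recursive learner $M$ *identifies* $f$ if all $M(f[n])$ are defined and converge to a program for $f$. A class is in *TOTAL* if one learner identifies all its members and returns only programs of total functions on them. It is in $CONS^{arb}$ if one learner identifies all its members in every arrangement and satisfies $s\subseteq\varphi_{M(s)}$ on admissible histories $s$ [JB 1981].

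Two known facts are used.

- No learner identifies all recursive $\{0,1\}$-valued functions [Gol 1967].
- If $M$ identifies $f$ in every arrangement, there is a nonempty *locking history* $s\subseteq f$. This means that $\varphi_{M(s)}=f$, and $M(s')=M(s)$ for every history $s'\subseteq f$ extending $s$ [BB 1975].

A *space* is an effective enumeration of programs. A class $C$ is in $NUM^k$ if there is a partial recursive generator $\gamma$ such that, for every $f\in C$,

- every $\gamma(f[n])$ is defined and names a space of functions in $\mathcal R_V$;
- the sequence $\gamma(f[0]),\gamma(f[1]),\dots$ changes at most $k$ times;
- its final space contains $f$.

Changes are counted per target, as in the explanation accompanying the definition in [JDA 2018]. We assume that all functions of finite support are included in every space, so that a consistent hypothesis always exists. On arbitrary histories, $\gamma$ is applied to the longest initial segment observed.

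### 5.3 Preference Orders and Priors

A *preference order* is a set $\mathcal H$ of programs with a linear order. Neither has to be effective. It is *total* if all its programs compute members of $\mathcal R_V$. It *learns* $C$ if there is a partial recursive $L$ such that

- for every admissible sample $D$, $L(D)$ is the least $p\in\mathcal H$ with $D\subseteq\varphi_p$;
- every $f\in C$ has a sample $D\subseteq f$ with $\varphi_{L(D)}=f$.

In the second condition, $L$ returns the same program on all larger samples of $f$. So $L$ is consistent and identifies $f$ in every arrangement.

A *prior* $\mu$ is a finitely additive probability, with values in some ordered field, on the algebra of subsets of $V^{\mathbb N}$ generated by the sets $\{f: f(x)=v\}$. We write $\mu(D)$ for the probability of extending the sample $D$, and $\mu(x\mapsto v\mid D)$ for the conditional probability of $f(x)=v$.

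A class $C$ is in $PRIOR^k$ if there are rationals $0<\varepsilon<\delta<1$, a prior $\mu_s$ with $\mu_s(s)>0$ for every admissible history $s$, and a partial recursive $P$ satisfying three conditions.

**[i]** For every admissible $s$ and every $x$, the value $P(s,x)\in V$ is defined, and $\mu_s(x\mapsto P(s,x)\mid s)\ge\delta$.

**[ii]** For every $f\in C$ and every arrangement $X$, with $s_n=f_X[n]$, we have $\mu_{s_n}(x_n\mapsto f(x_n)\mid s_n)\ge1-\varepsilon$ for almost all $n$.

**[iii]** For every such $f$ and $X$, we have $\mu_{s_n}\ne\mu_{s_{n+1}}$ for at most $k$ numbers $n$.

Only $P$ must be computable, and it may diverge on inadmissible data. The priors may give weight to functions outside $C$.

For finite $V$, this covers every Bayesian whose predictive probabilities can be approximated effectively on admissible data and tend to $1$ on the true values: take $\delta=1/(2q)$. For $q=2$, a fixed margin above $1/2$ can replace convergence to $1$, since $\delta$ may then be any rational below $1/2$.

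**Lemma 1.** *A class learned by a total preference order is in $PRIOR^0$. Moreover, $NUM^k\subseteq PRIOR^k\subseteq TOTAL$ for every $k$.*

The proof is in Appendix A.

## 6 Transfinite Identification by Enumeration

In this section, $V=\mathbb N$.

**Proof of Theorem 2 (a) and (b)**

If a preference order learns $C$, its selector $L$ witnesses $C\in CONS^{arb}$. If the order is total, $L$ also witnesses $C\in TOTAL$.

For the converse statements, we attach to each nonempty word $\sigma$, effectively, a partial recursive function $h_\sigma$ extending $\sigma$, with two properties:

1. For admissible $D\supseteq\sigma$, one can decide whether $D\subseteq h_\sigma$.
2. Every $f\in C$ equals $h_{f[m]}$ for some $m$.

If $M$ is a *TOTAL* learner, let $h_\sigma$ agree with $\varphi_{M(\sigma)}$ outside the domain of $\sigma$. It is total for admissible $\sigma$, and both properties follow.

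If $M$ is a $CONS^{arb}$ learner, define for each nonempty history $s$
$$\psi_s(x)=y\iff \varphi_{M(s)}(x)=y\ \text{ and }\ M(s\circ(x,y))=M(s).$$
When $s\circ(x,y)$ is admissible, the last equation is decidable, and by consistency it implies $\varphi_{M(s)}(x)=y$. When $s$ is locking for $f$, we have $\psi_s=f$. List all nonempty finite sequences of arguments effectively as $\xi_1,\xi_2,\dots$, with repetitions, so that the entries of $\xi_m$ are below $m$. Outside the domain of $\sigma$, let $h_\sigma$ agree with $\psi_s$, where $s$ is $\sigma$ read along $\xi_{|\sigma|}$. Both properties hold again.

Number the samples effectively and bijectively. The *gap* of a sample is the least argument on which it is undefined. Let $u_E$ be the total function that extends the sample $E$ and takes the code of $E$ as its value everywhere else.

The preference order consists of levels $0,1,2,\dots$. Level $m$ lists first the $h_\sigma$ with $\sigma$ admissible and of length $m$, and then the $u_E$ with gap $m$. Each part is ordered by code, and padding makes all programs distinct. Every level has type at most $\omega\cdot2$, so the whole order has type at most $\omega^2$. In case (a) it is total.

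Let $D$ be admissible with gap $m$. On a level $j<m$, at most two hypotheses can be consistent with $D$. One is $h_{D[j]}$, and the other is $u_E$ for the sample $E$ with code $D(j)$. Both can be tested. On level $m$, test $h_{D[m]}$ and then search the $u_E$ in order. The search stops at $u_D$ at the latest. Thus $L(D)$ is computable.

Finally, let $f=h_{f[m]}$. The hypotheses preceding $h_{f[m]}$ that are consistent with $f[m]$ form a finite set. Each one different from $f$ is inconsistent with some $f[n]$. Hence $L(f[n])$ is a program for $f$ when $n$ is large. The equality $PRIOR^0=TOTAL$ now follows from Lemma 1. ∎

**Proof of Theorem 2 (c)**

We use a relative of the quine-like classes of [JDA 2018]. Call the values $e+2$ *indicators*. Let $Q$ contain those $f$ for which

- indicators occur at least once and only finitely often;
- $\varphi_e$ is total and $\{0,1\}$-valued for each indicator $e+2$ that occurs;
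- after its last indicator $e+2$, the function $f$ agrees with $\varphi_e$.

Following the latest indicator shows $Q\in TOTAL$. Hence $Q\in CONS^{arb}$ by (a) and (b).

Suppose a well-ordered preference learns $Q$, and let $o(D)$ be the ordinal position of $L(D)$. Fix an admissible word $\sigma$ of length $m$. For a total $\{0,1\}$-valued function $g=\varphi_e$, put
$$D_n=\sigma\cup\{(x,g(x)):m<x<n\}.$$
All $D_n$ are contained in the member $f=\sigma\,(e+2)\,g[m+1,\infty)$ of $Q$.

If $L(D_n)$ converges, its limit agrees with $g$ beyond $m$. Were this so for every $g$, patching the first $m+1$ values would identify all recursive $\{0,1\}$-valued functions. So for some $g$, the nondecreasing sequence $o(D_n)$ takes infinitely many values, all at least $o(\sigma)$.

Let $\tau\supseteq\sigma$ be an initial segment of the corresponding $f$ with $\varphi_{L(\tau)}=f$. Then $o(D_n)\le o(\tau)$ for all $n$, so $o(\tau)\ge o(\sigma)+\omega$. Iterating this step shows that the order has type at least $\omega^2$. ∎

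## 7 Benchmarking

From now on, $V=\{0,\dots,q-1\}$. For $i\in\{0,1\}$, write $\bar\imath=1-i$.

### 7.1 Ranked Learners

We first isolate the properties of a fixed prior that the benchmark exploits.

A *pattern* is a finite word over $V\cup\{*\}$, where a star marks an unobserved value. For a pattern $w$ and a pattern or function $w'$, write $w\sqsubseteq w'$ if $w'$ is at least as long as $w$ and agrees with it wherever $w$ has no star. We then say that $w'$ *refines* $w$. Two patterns are *compatible* if some function refines both.

For a class $B$, let $B_d$ consist of its members that begin with $0^d$. A *ranked learner* for $B_d$ has a map $r$ from the patterns beginning with $0^d$ into a linearly ordered set, and three partial recursive functions $A,G,H$. For all such patterns and all $f\in B_d$, it satisfies the following.

**(R1)** If $w\sqsubseteq w'$, then $r(w)\le r(w')$.

**(R2)** If $w\sqsubseteq f$, then $A(w)$, $G(w,x)$ and $H(w,j,x)$ are defined for all $j$ and $x$.

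**(R3)** If $w\sqsubseteq f$ and $w(x)=*$, then $G(w,x)\in V$, and replacing that star by $G(w,x)$ leaves the rank unchanged.

**(R4)** $A(f[n])=0$ for almost all $n$. For $n>d$, $A(f[n])=0$ implies $r(f[n])=r(f[n-1])$. Thus $r(f[n])$ has a final value, denoted by $r(f)$.

**(R5)** If $w\sqsubseteq f$ and $r(w)=r(f)$, there are a number $j$ and a pattern $w'\sqsubseteq f$ such that $w$, including its stars, is a prefix of $w'$, and $H(w',j,x)=f(x)$ for all $x\ge|w|$.

Higher rank means lower plausibility. The function $A$ reports possible increases of rank, and $G$ fills a gap plausibly. By (R5), a target that is already as plausible as the pattern can be predicted without filling the pattern's gaps.

### 7.2 Benchmark Classes

The aim is to build two functions $a_0,a_1$ and to force each to have strictly lower rank than the other. Every number $e$ codes a triple $(A,G,H)$ of partial recursive functions, and every triple has infinitely many codes. Fix $e$ and put $\pi=0^e1$.

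Construction $e$ builds two words $g_0,g_1$ by appending letters. It also maintains a nondecreasing number $m$, initially $0$. The intended functions are
$$a_i=\pi\,i\,\bar\imath\,g_i .$$

In addition, the construction creates *copies* of each $g_i$. An *attached* copy receives every letter appended to $g_i$. A *detached* copy is continued with zeros forever. Initially both words are empty, and each has one attached copy.

There are four lists $\Lambda_0,\Lambda_1,\Lambda_0',\Lambda_1'$, each with its own pointer. Each enumerates infinitely often every pair $(w,j)$ in which $w$ is a pattern beginning with $\pi$.

Two conventions govern computations that might diverge.

- While a value of $A$ or $G$ is computed, a zero is appended to both $g_0$ and $g_1$ at every step. A value of $G$ outside $V$ is read as $0$.
- To *diagonalize $g_i$ against $(w,j)$*, compute $H(w,j,|\pi|+2+|g_i|)$. At every step append a zero to $g_{\bar\imath}$, leaving $g_i$ untouched. If the computation halts, append to $g_i$ a letter different from the result.

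The construction repeats the following round.

1. Pad $g_0,g_1$ with zeros to equal length. Append $0$ to $g_0$ and $1$ to $g_1$. Let $n$ be the resulting length; it stays fixed during the round.

2. Compute $A(\pi\,i\,\bar\imath\,g_i[l])$ for $i=0,1$ and $1\le l\le n$. Set $m$ to the largest $l$ with a nonzero result, or to $0$ if there is none.

3. For $i=0$ and then $i=1$, do the following.

   **(a)** Take the next pair $(w,j)$ from $\Lambda_i$. If $w$ is compatible with $\pi\,\bar\imath\,i$, diagonalize $g_i$ against it.

   **(b)** Fill the stars of
   $$u_{i,n}=\pi\;i\;{*}\;{*}^m\;g_i[m,n)$$
   from left to right, each time applying $G$ to the current pattern. *Test $i$ succeeds* if the result is $\pi\,i\,i\,g_{\bar\imath}[m]\,g_i[m,n)$.

   **(c)** If the test fails, take the next pair $(w,j)$ from $\Lambda_i'$. If $w$ is compatible with $\pi\,i\,i\,g_{\bar\imath}[m]$, detach the attached copy of $g_i$ and diagonalize $g_i$ against $(w,j)$. Only after that diagonalization halts, create a new attached copy of the current $g_i$.

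A *variant* of a constructed word $g$ is obtained from $\pi00g$ by overwriting a finite initial segment with a word over $V$. The variants are uniformly partial recursive, and they are total if $g$ is infinite.

Let $\mathcal Z$ be the space of all functions of finite support. Construction $e$ determines further spaces:

- $\mathcal S_i$ contains $\mathcal Z$ and all variants of $g_i$.
- $\mathcal S_{i,p}$ contains $\mathcal Z$ and all variants of every copy of $g_i$ that is ever created. If $m$ ever exceeds $p$, it also contains all variants of $g_i$.

These spaces are enumerated effectively by running the construction and listing programs as they become eligible.

The generator $\gamma$ starts with $\mathcal Z$. Once its input has the form $0^e1\,\alpha\,\beta\,\tau$, with letters $\alpha,\beta$ and a word $\tau$, it uses construction $e$ as follows.

| Letters | Space |
|---|---|
| $\alpha\le1$ and $\beta\ne\alpha$ | $\mathcal S_\alpha$ |
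| $\alpha\ge2$ | $\mathcal S_{\min(\beta,1)}$ |
| $\alpha=\beta=i\le1$ | $\mathcal Z$ until a difference between $\tau$ and $g_{\bar\imath}$ is found; then $\mathcal S_{i,p}$, where $p$ is the first position of difference |

In the last case, $\gamma$ runs the construction for $|\tau|$ steps and compares the letters available. Positions are counted from $0$.

The benchmark $B$ is the class of all $f$ whose final space under $\gamma$ consists of total functions and contains $f$. The zero function belongs to $B$.

For $0\le t\le k$, *track $t$* of a function $F$ is the function $x\mapsto F((k+1)x+t)$. Let $C_k$ consist of the functions whose $k+1$ tracks all belong to $B$.

### 7.3 Benchmarking Fixed Priors

**Proof of $C_k\in NUM^{k+1}$**

Once a first position of difference has been found, longer inputs give the same position. So $\gamma$ changes its space at most once, and $B\in NUM^1$. For $C_k$, run $\gamma$ on each track and enumerate all interleavings of members of the current spaces. This space changes at most $k+1$ times. ∎

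**Lemma 2.** *For no $d$ does $B_d$ have a ranked learner.*

**Proof.** Suppose $(r,A,G,H)$ is one. Choose a code $e\ge d$ of $(A,G,H)$ and consider construction $e$. Every member of $B$ beginning with $\pi$ lies in $B_d$.

*Step 1: Every computation in the construction halts.*

Suppose a computation on a pattern $w$ diverges. In each of the three possible cases we find $f\in B_d$ refining $w$, contrary to (R2).

If it is a computation of $A$ or $G$, both $g_0$ and $g_1$ become infinite. So do all copies, and all spaces of construction $e$ consist of total functions. Any $f$ of finite support refining $w$ belongs to $B$.

If it occurs in 3(a), then $g_{\bar\imath}$ becomes infinite. Take $f$ of finite support refining both $w$ and $\pi\,\bar\imath\,i$. Its final space is $\mathcal S_{\bar\imath}$, so $f\in B$.

If it occurs in 3(c), every copy of $g_i$ ever created is detached, and $m$ never changes again. Take $f$ of finite support refining both $w$ and $\pi\,i\,i\,g_{\bar\imath}[m]$. Its final space is $\mathcal Z$ or some $\mathcal S_{i,p}$ with $p\ge m$. The variants of the unfinished word $g_i$ are never admitted to that space. Again $f\in B$.

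Consequently, there are infinitely many rounds. The words $g_0,g_1$ are infinite and differ infinitely often. All spaces consist of total functions, and $a_0,a_1\in B$. By (R4), the number $m$ reaches a final value, which $m$ denotes from now on, and
$$r(\pi\,i\,\bar\imath\,g_i[m])=r(a_i)\qquad(i=0,1).\tag{1}$$

Fix $i$. We will show $r(a_{\bar\imath})<r(a_i)$.

*Step 2: Diagonalization forces strict inequalities.*

Let $f\in B$ be a variant of $g_i$. Let $w\sqsubseteq f$ begin with $\pi$ and have length at least $|\pi|+2+m$. We claim that $r(w)<r(f)$ in each of two situations:

- (I) $w$ is compatible with $\pi\,\bar\imath\,i$;
- (II) $w$ is compatible with $\pi\,i\,i\,g_{\bar\imath}[m]$, and test $i$ fails infinitely often.

By (R1), $r(w)\le r(f)$. Suppose equality holds, and take $(w',j)$ from (R5). Since $w'$ has the same first $|\pi|+2+m$ symbols as $w$, it satisfies the same compatibility condition. Therefore $g_i$ is diagonalized against $(w',j)$ infinitely often, in 3(a) or 3(c), respectively. So $H(w',j,\cdot)$ differs from $a_i$ infinitely often. But it agrees almost everywhere with $f$, and $f$ agrees almost everywhere with $a_i$. This proves the claim.

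*Step 3: Test $i$ succeeds in almost every round.*

After $m$ has settled, a failed test produces a word $\pi\,i\,\beta\,\rho\,g_i[m,n)$ with $|\rho|=m$ and $(\beta,\rho)\ne(i,g_{\bar\imath}[m])$. Suppose there are infinitely many failures. Since $V$ is finite, one pair $(\beta,\rho)$ occurs infinitely often. Put
$$f=\pi\,i\,\beta\,\rho\,g_i[m,\infty).$$
If $\beta\ne i$, its final space is $\mathcal S_i$. If $\beta=i$, its final space is $\mathcal S_{i,p}$ with $p<m$. Both contain the variants of $g_i$, so $f\in B$.

In every sufficiently late round producing $(\beta,\rho)$, conditions (R3) and (R4) give $r(u_{i,n})=r(f)$. But $u_{i,n}$ is compatible with $\pi\,i\,i\,g_{\bar\imath}[m]$. This contradicts (II).

*Step 4: An intermediate function has rank at most $r(a_i)$.*

By Step 3, some copy of $g_i$ stays attached forever and hence equals $g_i$. Put
$$c=\pi\,i\,i\,g_{\bar\imath}[m]\,g_i[m,\infty).$$
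Since $g_0$ and $g_1$ differ beyond $m$, the generator on $c$ switches to some $\mathcal S_{i,p}$. This space contains $c$ as a variant of the last copy. So $c\in B$.

Successful tests give $r(c)=r(u_{i,n})$ in all sufficiently late rounds. Also, $u_{i,n}\sqsubseteq a_i$. Hence
$$r(c)\le r(a_i).\tag{2}$$

*Step 5: The rank of $a_{\bar\imath}$ is below that of $c$.*

For $n\ge m$ and every letter $\alpha\ne\bar\imath$, put
$$v_n=\pi\;{*}\;i\;g_{\bar\imath}[m]\;g_i[m,n),\qquad c_\alpha=\pi\;\alpha\;i\;g_{\bar\imath}[m]\;g_i[m,\infty).$$
Every $c_\alpha$ is in $B$: we have $c_i=c$, and for $\alpha\ge2$ the final space is $\mathcal S_i$. By (I), $r(v_n)<r(c_\alpha)$.

Choose $n$ so large that the prefix of length $|v_n|$ of every $c_\alpha$ has its final rank. Filling the star of $v_n$ with any $\alpha\ne\bar\imath$ then increases the rank. By (R3), filling it with $\bar\imath$ does not. Using (1), (R1) and (2), we obtain
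$$r(a_{\bar\imath})=r(\pi\,\bar\imath\,i\,g_{\bar\imath}[m])\le r(\pi\,\bar\imath\,i\,g_{\bar\imath}[m]\,g_i[m,n))=r(v_n)<r(c)\le r(a_i).$$
This holds for both $i=0$ and $i=1$, which is impossible. ∎

**Proof of $C_k\notin PRIOR^k$**

Suppose $\varepsilon,\delta,(\mu_s),P$ witness $C_k\in PRIOR^k$. Appendix B proves the following link between priors and ranks.

**Lemma 3.** *Let $F\in C_k$ be zero on track $t$, and let $s\subseteq F$ be a history. Suppose $\mu_{s'}=\mu_s$ for every history $s'$ that extends $s$ and lies in a member of $C_k$ agreeing with $F$ outside track $t$. Then some $B_d$ has a ranked learner.*

By Lemma 2, the supposition in Lemma 3 always fails. Start with the zero function and the empty history. For $t=0,\dots,k$ in turn, replace track $t$ and extend the history so that the prior changes. The later tracks remain zero, so each step is possible.

The resulting history is contained in a member of $C_k$ and exhibits at least $k+1$ changes of prior. Extending its arguments to an arrangement contradicts [iii]. ∎

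**Proof of the remaining assertions of Theorem 1**

Lemma 1 gives $C_k\in PRIOR^{k+1}$, so the hierarchy is strict. It also shows that no total preference order learns $C_0$.

The class $\{0^k1F: k\in\mathbb N,\ F\in C_k\}$ is in *TOTAL*: read $k$, then use the generator for $C_k$ and identification by enumeration. If this class were in $PRIOR^k$, we could present $0^k1$ first, condition all subsequent priors on it, and shift the arguments. This would give $C_k\in PRIOR^k$. ∎

## 8 Summary & Conclusions

### 8.1 Theory

Over $\mathbb N$, dynamic enumeration has exactly the power of one fixed enumeration of total hypotheses of length $\omega^2$. Over a finite set of values, no fixed prior replaces it, and no constant number of changes of prior does either.

Three assumptions behind the negative result are necessary.

*Computability.* Every class considered is countable. A real prior giving positive weight to each member, and none elsewhere, concentrates on the target in every arrangement. Only the computability of $P$ can fail.

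*Arbitrary arrangements.* Let $M$ be a *TOTAL* learner, with hypotheses truncated to $V$. After an admissible word $\sigma$, give the value predicted by $M$ the probability $1-2^{-|\sigma|-1}$, and divide the rest equally. After other words, use the uniform distribution. This single real prior satisfies [i] and [ii] in the natural order.

*No spare value.* Suppose a class in *TOTAL* never takes some value of $V$. In section 6, let $u_E$ take this value outside the domain of $E$. No $u_E$ on a level below the gap of the data is then consistent, and the proof yields a total preference order. In particular, for $q\ge3$ the family $PRIOR^0$ contains the $\{0,1\}$-valued benchmarks $C_k$, so it lies in no $NUM^k$.

The proof of Lemma 2 uses the transitivity of preference. It remains open whether, for finite $V$, every class in *TOTAL* has a learner with total $V$-valued hypotheses that is consistent, depends only on the sample, and keeps each hypothesis until it is refuted. By Theorem 1, the choices of such a learner could not always come from a linear order.

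### 8.2 Practice

Suppose an assistant system maintains complete yes/no models and receives observations in an order it does not control. Its generator of hypothesis spaces cannot always be replaced by a fixed score with a fixed tie-breaking rule, whatever algorithm finds the best consistent model. This is a worst-case statement about a class built by diagonalization. It does not say how often applications meet the obstacle.

## Appendix A: From Preference Orders to Priors

This appendix proves Lemma 1.

Let $\mathcal H$ be a nonempty total preference order. Write it as an increasing union of finite nonempty sets $\mathcal H_n$, $n\ge2$. Let $\mu_n$ give the $j$-th element of $\mathcal H_n$, in order of preference, a weight proportional to $n^{-j}$. The sequence $(\mu_n)$ defines a prior $\mu$ with values in a nonprincipal ultrapower of $\mathbb R$.

Suppose $p$ is the least hypothesis consistent with $D$. For all large $n$, we have $\mu_n(D)>0$, and $p$ carries at least the fraction $1-1/n$ of this weight. So $\mu(D)>0$, and every value of $\varphi_p$ has conditional probability infinitely close to $1$ given $D$. If $\mathcal H$ learns $C$, then $P(s,x)=\varphi_{L(s)}(x)$ witnesses $C\in PRIOR^0$, for any choice of $\varepsilon<\delta$.

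For $C\in NUM^k$, apply this construction to each generated space, ordered by first occurrence. The least consistent hypothesis is found by search and is eventually correct. The prior changes only when the space does. Hence $C\in PRIOR^k$.

Finally, let $C\in PRIOR^k$ and $f\in C$. Since $\delta>\varepsilon$, conditions [i] and [ii] imply that $P$ errs only finitely often on each arrangement of $f$. Some history $s\subseteq f$ therefore satisfies $P(s,\cdot)=f$. Otherwise, alternately appending an argument on which $P$ errs and the least missing argument would produce infinitely many errors.

Fix an effective list of all histories. On $f[n]$, inspect the first $n$ of them. Return a program for $P(s,\cdot)$, where $s$ is the first one with $s\subseteq f[n]\subseteq P(s,\cdot)$. If there is none, return a program for the zero function. All hypotheses are total, and they converge to a program for $f$. ∎

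## Appendix B: From Priors to Ranks

This appendix proves Lemma 3.

Put $\mu=\mu_s$ and $\hat x=(k+1)x+t$. Choose $d$ so that all arguments in $s$ are below $(k+1)d$. For $f\in B_d$, let $F_f$ be $F$ with track $t$ replaced by $f$. Then $s\subseteq F_f\in C_k$.

For a sample $D\supseteq s$, let $P(D,x)$ denote the prediction after $s$ followed by the rest of $D$ in increasing order. By [i] and the supposition of the lemma, whenever $s\subseteq D\subseteq F_f$,
$$\mu(D)>0\quad\text{and}\quad\mu(x\mapsto P(D,x)\mid D)\ge\delta\ \text{ for all }x.\tag{3}$$

Every $f\in B_d$ has a finite set $S\supseteq\operatorname{dom}s$ such that
$$\mu(x\mapsto F_f(x)\mid F_f|_T)\ge1-\varepsilon\quad\text{for all finite }T\supseteq S\text{ and all }x.\tag{4}$$
Otherwise, extend $s$ repeatedly by the missing arguments of a violating set $T$, then its violating argument $x$, and then the least missing number. The resulting arrangement contradicts [ii].

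Call nonnegative field elements $a,b$ equivalent if $a\le Nb$ and $b\le Na$ for some positive integer $N$. The equivalence classes are convex. Order them linearly so that smaller elements have higher rank.

For a pattern $w$ beginning with $0^d$ and a finite set $U$, let $D(w,U)$ be the sample consisting of

- the observations in $s$;
- the pairs $(\hat x,w(x))$ with $w(x)\ne*$;
- the values of $F$ at those arguments in $U$ that lie outside track $t$.

Write $D(w)$ for the case $U=\{0,\dots,(k+1)|w|-1\}$. Let $r(w)$ be the class of $\mu(D(w))$. With $U_j$ the $j$-th finite set, define
$$G(w,x)=P(D(w),\hat x),\qquad H(w,j,x)=P(D(w,U_j),\hat x).$$
If $w$ has no stars and $|w|>d$, then $D(w)$ is a word. In that case put $A(w)=0$ if $P$ predicts each of its last $k+1$ letters correctly from the preceding letters, and $A(w)=1$ if not. For other patterns put $A(w)=0$. Since $F$ is recursive, $A$, $G$ and $H$ are partial recursive.

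Condition (R1) follows from the monotonicity of $\mu$. Conditions (R2) and (R3) follow from (3), because a factor between $\delta$ and $1$ preserves the rank. For the same reason, $A(f[n])=0$ implies $r(f[n])=r(f[n-1])$ when $n>d$. By (3), (4) and $\delta>\varepsilon$, the predictions along $F_f$ are eventually correct. This proves (R4).

For (R5), suppose $w\sqsubseteq f$ and $r(w)=r(f)$. Put
$$J=\{\hat x:w(x)=*\},\qquad T_0=\operatorname{dom}D(w)\cup(S\setminus J).$$
For finite $T\supseteq T_0$ disjoint from $J$, consider
$$\kappa(T)=\frac{\mu(F_f|_{T\cup J})}{\mu(F_f|_T)}\le1 .$$
For large $n$, we have $\kappa(T_0)\ge\mu(D(f[n]))/\mu(D(w))$. The equality of ranks therefore gives $\kappa(T_0)\ge1/N$ for some positive integer $N$.

Suppose $P(F_f|_T,x)\ne F_f(x)$ for some $x\notin J$, and add $x$ to $T$. By (3), the denominator of $\kappa$ is multiplied by at most $1-\delta$. Since $T\cup J\supseteq S$, by (4) the numerator is multiplied by at least $1-\varepsilon$. So $\kappa$ grows by at least the rational factor $(1-\varepsilon)/(1-\delta)>1$.

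Starting from $T_0$, this can happen only finitely often. We reach a set $T$ with $P(F_f|_T,x)=F_f(x)$ for all $x\notin J$.

Let $w'$ be a sufficiently long pattern that shows $f(x)$ when $\hat x\in T$ and has stars elsewhere. Choose $j$ with $U_j=T$. Then $w$ is a prefix of $w'$, and $D(w',U_j)=F_f|_T$. Hence $H(w',j,x)=f(x)$ for all $x\ge|w|$, which is (R5). ∎
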